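# RATE-OPTIMAL CUMULANT-CORRECTED LAPLACE-METROPOLIS METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Volume correction repairs the Laplace approximation to a marginal likelihood by means of posterior draws, without evaluating the likelihood away from the mode. This article determines how many draws the best such repair needs when the dimension $d$ grows with the sample size $n$. The draws are independent, and the standardized log-posterior has dimension-free derivative bounds near the mode and satisfies a mild tail condition. In the worst case, volume correction fails for every radius when $d^2/n\to\infty$, unless the number of draws is exponential in $d$. A correction built from sample cumulants needs only polynomially many. If $d=n^\beta$ with $K/(K+1)<\beta<(K+1)/(K+2)$, the number of draws necessary and sufficient for a small fixed relative error is of order $d^{3/2}$ for $K=1$ and $d^K$ for $K\ge2$. It becomes $d^{K+1}$ if the Hessian at the mode is not given.

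**Key words and phrases:** Bayes factor, Edgeworth expansion, high dimension, $k$-statistics, Laplace approximation, minimax rate.

## 1. Introduction

Bayesian model comparison rests on the marginal likelihood $C=\int p(y\mid\theta)p(\theta)d\theta$. Laplace's method approximates $C$ from the height and curvature of the integrand at its mode. When posterior draws are available, DiCiccio *et al.* (1997) adjust the approximation by counting the draws in an ellipsoid around the mode, and Huang *et al.* (2003) optimize the size of that ellipsoid. Such corrections are attractive because they need only stored simulation output.

Correction matters most when there are many parameters, since the logarithm of the Laplace approximation can be off by order $d^2/n$. It is then natural to optimize over more than the ellipsoid. *Among all estimators that use only the draws and the ingredients of the Laplace approximation, which is best, and how many draws does it need?*

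In this article we answer the question up to constant factors, for independent draws and for posteriors satisfying the smoothness and tail assumptions of Section 3. The answer is a staircase. At a small fixed relative error, no draws are needed for $d\ll n^{1/2}$. Order $d^{3/2}$ are needed between $n^{1/2}$ and $n^{2/3}$, order $d^2$ between $n^{2/3}$ and $n^{3/4}$, order $d^3$ between $n^{3/4}$ and $n^{4/5}$, and so on. An explicit polynomial in the sample cumulants attains each step, and no choice of ellipsoid does.

Section 2 reviews earlier work. Section 3 constructs the estimator and states the upper and lower bounds. Section 4 treats a regression example, and Section 5 discusses the scope of the results. All proofs are collected in the Appendix.

## 2. Literature review

### 2.1 Laplace approximation in growing dimension

Write $C=\int e^{-n\ell(\theta)}d\theta$ with $\theta\in R^d$. Let $\theta^*$ be the posterior mode and $\Sigma^*=\{n\ell''(\theta^*)\}^{-1}$. Put

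$$C_{Lap}=|2\pi\Sigma^*|^{1/2}e^{-n\ell(\theta^*)},\qquad \lambda=\log(C/C_{Lap}),\qquad a_k=d^{k+1}/n^k .$$

Shun and McCullagh (1995) showed formally that in high dimension one should expand $\lambda$ rather than $C$. Katsevich (2024) justified the expansion of $C$ when $d^2/n\to0$. Katsevich and Katsevich (2026) went beyond this range. Under assumptions close to ours, they expanded $\lambda$ to $K$ terms with remainder $O(a_{K+1})$, up to logarithms when $d$ is small. Their coefficients require the derivative tensors of $\ell$ up to order $2K+2$. We shall reach the same order of bias with no derivative beyond the second.

### 2.2 Volume-corrected Laplace-Metropolis method

Let $B_\delta=\{\theta:(\theta-\theta^*)^t\Sigma^{*-1}(\theta-\theta^*)\le\delta^2\}$. Let $\Phi(B_\delta)$ be its probability under $N(\theta^*,\Sigma^*)$, and $\hat P(B_\delta)$ the fraction of $m$ draws that it contains. The estimator of DiCiccio *et al.* is

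$$\hat C_{vc}=C_{Lap}\,\Phi(B_\delta)/\hat P(B_\delta),$$

which we take to be infinite if $B_\delta$ contains no draw. Huang *et al.* (2003) choose $\delta$ by balancing bias against variance at fixed $d$. Their leading bias is proportional to the left side of

$$\operatorname{tr}\{\Sigma^*p^{(2)}(\theta^*\mid y)\}+d\,p(\theta^*\mid y)=0. \tag{2.1}$$

With the exact $\Sigma^*$, equation (2.1) holds for every smooth posterior, because $p^{(2)}(\theta^*\mid y)=-p(\theta^*\mid y)\Sigma^{*-1}$. This identity is what allows our estimator to save draws when the Hessian is known.

### 2.3 Other corrections

Lewis and Raftery (1997) estimate $\Sigma^*$ from the draws, and Hsiao *et al.* (2004) use a kernel estimate of the posterior density at one point. García-Bellido (2023) derives skewness and kurtosis corrections to the evidence. To our knowledge none of these has a guarantee for large $d^2/n$, and no lower bound is available for the present problem. Higher-order bias reduction for other high-dimensional functionals is studied by Koltchinskii and Wahl (2021).

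Other methods use more information than we allow, namely values of $\ell$ away from the mode. They include the Bartlett adjustments of DiCiccio *et al.*, the estimators of Ruli *et al.* (2016) and Metodiev *et al.* (2023), and the annealing algorithm of Ge *et al.* (2020).

## 3. Optimal cumulant-corrected Laplace-Metropolis method

Standardize the parameter as $x=\Sigma^{*-1/2}(\theta-\theta^*)$. Its posterior density is $p(x)\propto\exp\{-nv(x/\sqrt n)\}$, where

$$v(z)=\ell\big(\theta^*+(n\Sigma^*)^{1/2}z\big)-\ell(\theta^*).$$

Thus $v(0)=0$, $\nabla v(0)=0$ and $D^2v(0)=I$. Also $\lambda=\log\{\phi(0)/p(0)\}$, with $\phi$ the standard normal density. For a tensor $T$, let $\|T\|$ be the supremum of $|T[u_1,\dots,u_j]|$ over unit vectors, and let $\|T\|_F$ be the Frobenius norm.

Fix an integer $K\ge1$ and constants $M>0$ and $0<\gamma\le1/5$. Put $J=4K+4$. The letters $c,c',c_0,d_0$ denote positive constants depending only on $K,M,\gamma$, as do the constants in $O(\cdot)$ and $\asymp$. The values of $c$ and $c'$ may change from line to line.

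**ASSUMPTIONS.**

(i) On $|z|<1$, the function $v$ is $J$ times continuously differentiable, and $\|D^jv\|\le M$ for $3\le j\le J$.

(ii) $v(z)\ge\gamma\log(1+|z|^2)$ for all $z$.

(iii) $d_0\le d\le c_0n$, where $d_0$ is sufficiently large and $c_0$ is sufficiently small.

(iv) The $m$ posterior draws are independent.

These assumptions are in force throughout. Let $\mathcal P$ be the class of posteriors satisfying (i) and (ii). An *estimator* is any function of the draws and of $n,d,\theta^*,\ell(\theta^*),\Sigma^*$. We measure error by $|\log(\hat C/C)|$, which is equivalent to relative error when it is small.

### 3.1 The limit of volume correction

**THEOREM 3.1.** *There is a posterior in $\mathcal P$ such that, for every radius $\delta$, possibly depending on the draws, and every $t\ge1$,*

$$P\{\log(\hat C_{vc}/C)\ge c\,d^2/n-\log t\}\ge1-t^{-1}-me^{-d/4}.$$

Unless $m$ is exponential in $d$, volume correction therefore breaks down at the same dimension as the uncorrected approximation. Small ellipsoids contain no draws, and large ones inherit the bias that they were meant to remove.

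### 3.2 The cumulant correction

Let $\kappa_j$ be the $j$th cumulant tensor of $p$. Put $\tau_2=\kappa_2-I$, and $\tau_j=\kappa_j$ for $j\ne2$.

Let $G$ be a connected graph with at least one edge, loops and multiple edges being allowed. Suppose that it has $e=e(G)$ edges and $\nu$ vertices, of which $\nu_2$ have degree two. Place $\tau_j$ at each vertex of degree $j$, contract indices along the edges, and call the resulting number $\tau(G)$. Set

$$w(G)=(-1)^{e}\,\tau(G)/|\mathrm{Aut}\,G|,$$

where automorphisms act on half-edges.

A *bridge* is an edge whose removal disconnects $G$. Let $\mathcal G_K$ consist of the bridgeless graphs whose *order* $e-\nu+\nu_2$ is at most $K$. Such graphs have at most $2K$ vertices, with degrees between $2$ and $2K+2$, so $\mathcal G_K$ is finite.

**PROPOSITION 3.1.** *Uniformly over $\mathcal P$, we have $\lambda=O(a_1)$ and*

$$\lambda=-\sum_{G\in\mathcal G_K}w(G)+O(a_{K+1}),\qquad \sum_{G\in\mathcal G_K}e(G)\,w(G)=O(a_{K+1}). \tag{3.1}$$

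The first relation is the logarithm of an Edgeworth expansion at the mode. The second comes from (2.1), and any fixed multiple of it may be added to the first. We choose the multiple that cancels the graph with one vertex and $K+1$ loops, whose estimate has the largest variance.

Split the draws into $2K$ equal batches, discarding any remainder. Let $\hat w(G)$ be $w(G)$ with each cumulant replaced by its $k$-statistic (McCullagh (1987), Chapter 4), using a different batch at each vertex. Then $\hat w(G)$ is unbiased. Define

$$\hat\lambda_K=\sum_{G\in\mathcal G_K}\Big(\frac{e(G)}{K+1}-1\Big)\hat w(G),\qquad \hat C_K=C_{Lap}\,e^{\hat\lambda_K}. \tag{3.2}$$

Finally, put $s_0=0$ and

$$s_k=(d^k/m)^{1/2}+d^{(k+2)/2}/m\qquad(k\ge1).$$

**THEOREM 3.2.** *For $m\ge d$, uniformly over $\mathcal P$,*

$$|E\hat\lambda_K-\lambda|\le c\,a_{K+1},\qquad \operatorname{Var}\hat\lambda_K\le c\,s_K^2 .$$

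*Implementation.* There are three graphs of order one, with weights $-\frac12\operatorname{tr}\tau_2$, $\frac18\sum_{i,j}(\kappa_4)_{iijj}$ and $-\frac1{12}\|\kappa_3\|_F^2$. The second drops out of (3.2), leaving

$$E\hat\lambda_1=\tfrac14(\operatorname{tr}\kappa_2-d)-\tfrac1{24}\|\kappa_3\|_F^2 .$$

The last term is essentially the skewness measure of Mardia (1970). To compute $\hat\lambda_1$, standardize the draws and center each of two batches of size $m'$ at its own mean. If the resulting vectors are $x_a$ and $x'_b$, then

$$\hat\lambda_1=\frac14\Big(\frac{\sum_a|x_a|^2}{m'-1}-d\Big)-\frac{m'^2\sum_{a,b}(x_a\cdot x_b')^3}{24(m'-1)^2(m'-2)^2}.$$

No tensor has to be stored.

### 3.3 Optimality

**THEOREM 3.3.** *Let $1\le k\le K+1$ and $m\ge1$. For every estimator $\hat C$ there is a posterior in $\mathcal P$ under which*

$$P\{|\log(\hat C/C)|\ge c\min(1,a_k,s_k)\}\ge1/3 .$$

Let $m(\varepsilon)$ be the least number of draws with which some estimator has error at most $\varepsilon$, with probability at least $3/4$, for every posterior in $\mathcal P$.

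**COROLLARY 3.1.** (a) *If $c'a_{K+1}\le\varepsilon\le c\min(1,a_K)$, with $c'$ large and $c$ small, then*

$$m(\varepsilon)\asymp \frac{d^K}{\varepsilon^2}+\frac{d^{(K+2)/2}}{\varepsilon},$$

*and $\hat C_K$ attains this order.*

(b) *Let $R=\min_{0\le k\le K}\max(a_{k+1},s_k)$. If $R\le1$ and $a_{K+1}\le s_{K+1}$, the minimax root mean square error for $\log C$ over $\mathcal P$ is of exact order $R$.*

When $d=n^\beta$ with $K/(K+1)<\beta<(K+1)/(K+2)$, we have $a_K\to\infty$ and $a_{K+1}\to0$. Part (a) then gives the staircase described in Section 1. Part (b) shows that the best error has plateaus. Once it reaches order $a_k$, further draws give no improvement in order until $s_k$ falls below $a_k$.

### 3.4 The case of an unknown Hessian

In practice $\Sigma^*$ is often estimated from the draws as well. Define $m'(\varepsilon)$ like $m(\varepsilon)$, for estimators that are not given $\Sigma^*$.

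**THEOREM 3.4.** *If $c'a_{K+1}\le\varepsilon\le c\min(1,a_K)$, with $c'$ large and $c$ small, then $m'(\varepsilon)\asymp d^{K+1}/\varepsilon^2$.*

For $K\ge2$, knowledge of the Hessian is thus worth exactly a factor of order $d$ in the number of draws.

*Implementation.* Use $2K+2$ batches. Let $\Gamma$ be the sample covariance of the first, and standardize the others by $\Gamma$ in place of $\Sigma^*$. Report

$$\log\tilde C=-n\ell(\theta^*)+\tfrac12\log|2\pi\Gamma|-\sum_G\hat w(G), \tag{3.3}$$

where the sum is over connected bridgeless graphs with $e-\nu\le K$ and $\nu_2\le1$.

## 4. Example

*Example 4.1.* Consider normal linear regression with $n$ observations, a full-rank design with $q=d-1$ columns, and a flat prior on the coefficients and on $\log\sigma$. For every design,

$$v(z)=u+\tfrac12e^{-2u}(1+|b|^2)-\tfrac12,\qquad z=(\sqrt2\,u,b)\in R\times R^q .$$

Assumption (i) holds with $M$ depending only on $K$. Assumption (ii) holds with an absolute $\gamma$, since $v\ge\frac12\log(1+|b|^2)$ and $v\ge u+\frac12(e^{-2u}-1)$.

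Put $r=n-q$. The variable $e^{-2u}$ has a gamma distribution with shape $r/2$ and rate $n/2$, and $b$ is conditionally normal. With $\psi$ the digamma function, direct integration gives

$$\lambda=\frac n2+\frac r2\log\frac2n+\log\Gamma(r/2)-\frac12\log\frac{4\pi}n,$$

$$E\hat\lambda_1=\frac14\Big\{\frac{q(q+2)}{r-2}+\frac n2\psi'(r/2)-1\Big\}-\frac1{24}\Big\{\frac{6qn^3}{(r-2)^4}+\frac{n^3}8\psi''(r/2)^2\Big\}.$$

Both have leading term $(3q^2+6q+2)/(12n)$. Table 1 evaluates them.

Table 1. Bias before and after the first-order correction. The entries come from the formulas above and do not include Monte Carlo error.

| $n$ | $q$ | $\lambda$ | $E\hat\lambda_1$ | $C_{Lap}/C$ | $\exp(E\hat\lambda_1-\lambda)$ |
|---|---|---|---|---|---|
| $10^3$ | 50 | 0.662 | 0.684 | 0.516 | 1.022 |
| $10^4$ | 300 | 2.288 | 2.335 | 0.101 | 1.048 |
| $10^5$ | 1500 | 5.661 | 5.718 | 0.0035 | 1.059 |

## 5. Concluding remarks

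Under the stated assumptions, posterior draws extend Laplace's method to $d=n^\beta$ for every fixed $\beta<1$, at polynomial cost and with no further likelihood evaluations. We have found the exact order of the number of draws, both with and without the Hessian.

The results have three restrictions. First, the draws are independent, and Markov chain output would need a separate variance analysis. Second, assumption (i) is dimension-free. It covers Example 4.1, but not generalized linear models whose higher derivative norms grow with $d$. Third, the lower bounds concern estimators that do not evaluate $\ell$ away from the mode. Methods that do so can be cheaper.

## Appendix: Theoretical details

*A preliminary reduction.* Let $\chi$ be a smooth cutoff equal to one on $[0,1/2]$ and zero on $[1,\infty)$. For a small constant $r_0$, put

$$f(z)=\chi(|z|^2/r_0^2)\{v(z)-|z|^2/2\},\qquad \tilde v(z)=|z|^2/2+f(z).$$

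By (i), $\|D^2f\|\le1/2$ and $\|D^jf\|\le c$ for $j\le J$ on all of $R^d$. Both $v$ and $\tilde v$ satisfy (ii), and they agree on $|z|\le r_0/2$.

A beta integral gives $\int(1+|x|^2/n)^{-\gamma n/4}dx\le c^d$. Hence, for either function, the integral of $(1+|x|)^Je^{-nv(x/\sqrt n)}$ over $|x|>r_0\sqrt n/2$ is at most $c^de^{-c'n}$. The full integral of $e^{-n\tilde v(x/\sqrt n)}$ is at least one.

By (iii), replacing $v$ by $\tilde v$ therefore changes $\lambda$, the cumulants up to order $J$ and the weights $w(G)$ by $O(e^{-cn})$. This is negligible in all bounds below. So in Lemma A.1 and Proposition 3.1 we take $v=\tilde v$. We hold this function fixed and allow $n$ to increase.

**LEMMA A.1.** *We have $\|\tau_2\|\le cd/n$, and $\|\kappa_j\|\le cn^{1-j/2}$ for $2\le j\le J$. For $2\le j\le2K+2$,*

$$n^{j/2-1}\kappa_j=\sum_{l=0}^Kn^{-l}\kappa_{j,l}+O((d/n)^{K+1}),\qquad \lambda=\sum_{l=1}^Kn^{-l}\lambda_l+O(a_{K+1}).$$

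*The coefficients do not depend on $n$. They satisfy $\|\kappa_{j,l}\|\le cd^l$, $\kappa_{2,0}=I$ and $|\lambda_l|\le cd^{l+1}$. The tensor remainder is measured in $\|\cdot\|$.*

The expansion of $\lambda$ is essentially that of Katsevich and Katsevich (2026). We prove it along with the cumulant expansion, using the covariance representation of Helffer and Sjöstrand (1994) and flow estimates like those of Mackey and Gorham (2016).

PROOF. Write $|g|_q=\max_{1\le j\le q}\sup\|D^jg\|$ and $\|g\|_q=|g|_q+\sup|g|$. For $\epsilon\in\{0,1/n\}$, let $Z_t(z)$ solve

$$dZ_t=-\nabla v(Z_t)dt+\sqrt{2\epsilon}\,dW_t,\qquad Z_0=z .$$

A $j$th derivative $Y$ of $Z_t$ in $z$, taken along unit vectors, solves $Y'=-D^2v(Z_t)Y+\Pi$. Here $\Pi=0$ for $j=1$. For $j>1$, it is a sum of derivatives of $v$ applied to at least two lower derivatives of $Z_t$. Since $D^2v\ge I/2$, induction gives $|Y|\le ce^{-t/2}$ for $j\le J-1$.

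Fix a unit vector $u$, and define

$$\mathcal R_\epsilon g=\int_0^\infty\nabla_zE\,g(Z_t(z))\,dt,\qquad \mathcal Ag=\operatorname{div}\mathcal R_0g,\qquad \mathcal Bg=u\cdot\mathcal R_0g .$$

For $q\le J-1$, the chain rule yields

$$\|u\cdot\mathcal R_\epsilon g\|_{q-1}\le c|g|_q,\qquad \|\mathcal Ag\|_{q-2}\le cd\,|g|_q. \tag{A.1}$$

Let $E_s$ denote expectation under the density proportional to $e^{-nv(z)+su\cdot z}$. Put $Q_k(g)=n^k\partial_s^kE_sg|_{s=0}$. For $j\ge2$ we have $Q_{j-1}(u\cdot z)=n^{j/2-1}\kappa_j[u,\dots,u]$. By polarization it suffices to study this quantity.

The diffusion with $\epsilon=1/n$ is reversible, so $\operatorname{Cov}_0(g,h)=n^{-1}E_0[\mathcal R_{1/n}g\cdot\nabla h]$. Taking $h=e^{su\cdot z}$ gives

$$E_sg-E_0g=n^{-1}sE_s[u\cdot\mathcal R_{1/n}g].$$

Hence $Q_k(g)=kQ_{k-1}(u\cdot\mathcal R_{1/n}g)$ for $k\ge1$. By (A.1),

$$|Q_0(g)|\le\sup|g|,\qquad |Q_k(g)|\le c|g|_k\quad(1\le k\le J-1). \tag{A.2}$$

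This proves the bound on $\|\kappa_j\|$.

When $\epsilon=0$, we have $\nabla v\cdot\nabla_zg(Z_t)=-\partial_tg(Z_t)$. Therefore $\nabla v\cdot\mathcal R_0g=g-g(0)$. Integration by parts gives $E_sg=g(0)+n^{-1}E_s[\mathcal Ag+s\mathcal Bg]$, and so

$$Q_k(g)=g(0)1_{\{k=0\}}+n^{-1}Q_k(\mathcal Ag)+kQ_{k-1}(\mathcal Bg). \tag{A.3}$$

Iterate (A.3) from $Q_{j-1}(u\cdot z)$, stopping each term once it contains $K+1$ factors $\mathcal A$. This uses at most $2(K+1)+j-1\le J-1$ derivatives. By (A.1), a completed term with $l$ factors $\mathcal A$ is $n^{-l}$ times a coefficient of size $O(d^l)$ that is free of $n$. By (A.1) and (A.2), each stopped term is $O((d/n)^{K+1})$. For $j=2$ the leading term is $\int_0^\infty e^{-t}dt=1$, which also gives the bound on $\tau_2$.

Finally, $E_0[z\cdot\nabla v]=d/n$ implies that $\partial\lambda/\partial n=-E_0g$ for $g=f-z\cdot\nabla f/2$. This function has $\|g\|_{J-1}\le c$ and is $O(|z|^3)$, so $g(0)=\mathcal Ag(0)=0$. Iterating (A.3) with $k=0$ gives

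$$E_0g=\sum_{l=2}^{K+1}n^{-l}\mathcal A^lg(0)+O((d/n)^{K+2}).$$

Integrate from $n$ to infinity, where $\lambda$ tends to zero. □

*Bounds for contracted tensors.* Let $T$ be obtained by contracting tensors along a connected graph with $L$ independent cycles and $b$ open legs. Put unit vectors on the legs, choose a spanning tree, and fix the indices on the other $L$ edges. Contracting the tree from its leaves bounds each of the $d^L$ terms by the product of the vertex norms. Thus

$$\|T\|\le d^L\prod\|\text{vertex tensor}\|,\qquad \|T\|_F^2\le d^{b-1}\|T\|^2\quad(b\ge1). \tag{A.4}$$

The second inequality follows by fixing $b-1$ indices.

Suppose the vertices carry the $\tau_j$, with degrees $j\ge2$. Since $\sum(j-2)=2L+b-2$, Lemma A.1 gives

$$\|T\|\le c\,(d/n)^{L+\nu_2}n^{1-b/2},\qquad \|T\|_F^2\le cd\quad(b\ge2). \tag{A.5}$$

In particular, $w(G)=O(a_k)$ for a bridgeless graph of order $k$.

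**LEMMA A.2.** *Let $2\le j\le2K+2$ and $m\ge d$. For every tensor $A$, the $j$th $k$-statistic of a batch satisfies $\operatorname{Var}\langle A,\hat\kappa_j\rangle\le c\|A\|_F^2/m$.*

PROOF. We use the representation of Good (1975). For independent draws $X_1,\dots,X_j$, put $Y=\sum_r\omega^rX_r$ with $\omega=e^{2\pi i/j}$. The joint cumulant of $a$ copies of $Y$ and $b$ copies of $\bar Y$ is $j\kappa_{a+b}$ if $j$ divides $a-b$, and zero otherwise. Hence $EY^{\otimes j}=j\kappa_j$, and $\hat\kappa_j$ is the $U$-statistic with kernel $Y^{\otimes j}/j$. Its variance is at most that of the average of this kernel over disjoint groups of draws. It therefore suffices to show that $\operatorname{Var}\langle A,Y^{\otimes j}\rangle\le c\|A\|_F^2$.

Expand $E[Y^{\otimes j}\otimes\bar Y^{\otimes j}]$ as a sum over partitions. One partition gives the product of the means. In every other nonzero partition, each block contains equally many copies, say $a$, of $Y$ and of $\bar Y$. Regard $\kappa_{2a}$ as a $d^a\times d^a$ matrix. Fixing $a-1$ indices on each side and applying the Cauchy-Schwarz inequality bounds its spectral norm by

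$$d^{a-1}\|\kappa_{2a}\|\le c(d/n)^{a-1}\le c .$$

Each such partition thus contributes at most $c\|A\|_F^2$. □

PROOF FOR THEOREM 3.1. Take $v=|z|^2/2+\eta|z|^4$ with a small constant $\eta\le1$, and put $W=\eta|x|^4/n$. If $P$ denotes posterior probability, then

$$\frac{\hat C_{vc}}C=\frac{P(B_\delta)}{\hat P(B_\delta)}\cdot\frac1{E_\phi[e^{-W}\mid B_\delta]}.$$

For a uniform empirical distribution function $F_m$, Daniels (1945) showed that $\sup_uF_m(u)/u$ exceeds $t$ with probability $1/t$. So, with probability $1-1/t$, the first factor is at least $1/t$ for all $\delta$ simultaneously.

Put $\delta_0=\sqrt d/2$. Chernoff's bound gives $\Phi(B_{\delta_0})\le e^{-0.3d}$, and Jensen's inequality gives $-\lambda\le E_\phi W\le3c_0d$. Hence $P(B_{\delta_0})\le e^{-\lambda}\Phi(B_{\delta_0})\le e^{-d/4}$. Except with probability $me^{-d/4}$, every radius $\delta\le\delta_0$ therefore gives $\hat C_{vc}=\infty$.

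The conditional expectation decreases in $\delta$, so it remains to bound it at $\delta_0$. By scaling,

$$\Phi(B_{\delta_0/2})/\Phi(B_{\delta_0})\le2^{-d}e^{3d/32}\le e^{-d/2}.$$

Outside $B_{\delta_0/2}$ we have $W\ge b$, where $b=\eta a_1/256\le d/256$. Therefore

$$E_\phi[e^{-W}\mid B_{\delta_0}]\le e^{-b}\{1+e^{-d/2}(e^b-1)\}\le e^{-b}(1+b/2)\le e^{-b/2}.\qquad\square$$

PROOF FOR PROPOSITION 3.1. Lemma A.1 gives $\lambda=O(a_1)$. Insert its expansions into the $w(G)$ and apply (A.4). Each of

$$\lambda+\sum_{\mathcal G_K}w(G)\qquad\text{and}\qquad\sum_{\mathcal G_K}e(G)w(G)$$

becomes a polynomial of degree at most $K$ in $1/n$, with coefficients free of $n$, plus a uniform remainder $O(a_{K+1})$. To show that the polynomials vanish, it suffices to show that both expressions are $o(n^{-K})$ for fixed $d$ and $v$.

Put $t=n^{-1/2}$ and work with formal series modulo $t^{2K+1}$. By the classical Laplace expansion, $\lambda$ and the cumulants agree up to $o(t^{2K})$ with those of the normalized formal density

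$$p_t(x)=\phi(x)\exp\Big\{-\lambda-\sum_{j=3}^{2K+2}t^{j-2}D^jv(0)[x^{\otimes j}]/j!\Big\}.$$

We use the standard consequence of Wick's formula that logarithms and cumulants are sums over connected graphs, weighted by $1/|\mathrm{Aut}|$ (Etingof (2024), Chapter 3). A connected graph with $j$ legs and $L$ cycles carries the power $t^{2L+j-2}$. So the formal tensors satisfy $\tau_1=O(t)$, $\tau_2=O(t^2)$ and $\tau_j=O(t^{j-2})$ for $j\ge3$. All sums below are therefore finite.

Each coefficient of $p_t$ is a polynomial times $\phi$, so Fourier inversion is valid coefficient by coefficient. With $N$ standard normal, it gives

$$p_t(x)=\phi(0)\,E\,e^{-iN\cdot x+F(N)},\qquad F(N)=\sum_{j\ge1}\tau_j[(iN)^{\otimes j}]/j!.$$

Write $\langle g\rangle=E[g\,e^F]/Ee^F$. The value of $p_t$ at zero, the relation $\nabla p_t(0)=0$, and (2.1) give respectively

$$\log Ee^F=-\lambda,\qquad\langle N\rangle=0,\qquad\langle|N|^2\rangle=d .$$

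Summing over *all* connected graphs, we obtain

$$\sum w(G)=-\lambda,\qquad \sum e(G)w(G)=\partial_s\log Ee^{F(\sqrt sN)}\big|_{s=1}=\tfrac12\langle|N|^2-d\rangle=0. \tag{A.6}$$

It remains to remove the graphs with bridges. This is the usual reduction to one-particle irreducible graphs. Deleting all bridges cuts $G$ into bridgeless pieces, which are arranged in a tree. Hence

$$1=\#\text{pieces}-\#\text{bridges},\qquad e(G)=\#\text{bridges}+\sum_{\text{pieces}}e(\text{piece}).$$

Insert these identities into (A.6), so that the sums run over graphs with a marked piece or a marked bridge. The sum of all connected graphs that can hang from a given bridge is $\langle iN\rangle=0$. Thus the terms with a marked bridge sum to zero. So do the terms in which the marked piece is attached to at least one bridge.

Only bridgeless graphs remain, and those of order greater than $K$ vanish modulo $t^{2K+1}$. □

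PROOF FOR THEOREM 3.2. The bias bound follows from (3.1). For the variance it suffices to treat one graph $G$, of order $k\le K$.

Write the estimated tensor at each vertex as its mean plus a centered error. The errors are independent. Expand the contraction according to the nonempty set $S$ of vertices at which the error is chosen. Let $e(S)$ be the number of edges with both ends in $S$. Let the components of $G-S$ have tensors $T_1,\dots,T_h$, with $b_i$ legs, $L_i$ cycles and $\nu_{2,i}$ vertices of degree two. Since $G$ has no bridge, $b_i\ge2$.

The term indexed by $S$ is the inner product of the tensor product of the errors with a fixed tensor. That tensor has squared Frobenius norm $d^{e(S)}\prod_i\|T_i\|_F^2$. The covariance operator of the product of the errors is the tensor product of their covariance operators. By Lemma A.2 and (A.5), the second moment of the term is at most

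$$c\,d^{\,e(S)+h}/m^{|S|}. \tag{A.7}$$

Counting edges and vertices gives

$$k=e(S)-|S|+\nu_2(S)+\sum_{i=1}^h(L_i+b_i-1+\nu_{2,i}). \tag{A.8}$$

Every summand is at least two. Indeed, a component with $L_i=0$ and $b_i=2$ is a path of vertices of degree two. Consequently

$$e(S)+h\le k+|S|-h-\nu_2(S).$$

If $|S|\ge2$, then (A.7) is at most $cd^{K+2}/m^2$, because $m\ge d$. If $|S|=1$, it is at most $cd^K/m$ unless $k=K$, $h=0$ and $\nu_2(S)=0$. In that case $G$ is a single vertex with $K+1$ loops, and its coefficient in (3.2) is zero. □

PROOF FOR THEOREM 3.3. We use Le Cam's method (Tsybakov (2009), Chapter 2). All posteriors below have $\theta^*=0$, $\ell(0)=0$ and $\Sigma^*=I$. The null hypothesis is $\phi$, for which $\lambda=0$. It suffices to find a mixture over members of $\mathcal P$ with $|\lambda|\ge\varepsilon/4$, under which the law of the sample is within total variation $1/3$ of its null law.

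We use the following fact. Suppose $U\ge-c$, $E_QU^2\le c$, $\varepsilon$ is small, and $dP\propto e^{-\varepsilon U}dQ$. Then $|e^{-\varepsilon U}-1|\le c\varepsilon|U|$. Bounding the chi-square divergence and applying Pinsker's inequality gives

$$|\log E_Qe^{-\varepsilon U}|\le c\varepsilon(E_QU^2)^{1/2},\qquad \mathrm{TV}(P^m,Q^m)\le c\varepsilon(mE_QU^2)^{1/2}. \tag{A.9}$$

*Radial alternatives.* Put $\rho=|x|^2/d$ and $U=(\rho-1)^k(1+k\rho)$. Define $v$ by

$$nv(x/\sqrt n)=|x|^2/2+\varepsilon\{U-(-1)^k\}.$$

The polynomial $U$ has no linear term in $\rho$. Hence

$$v(z)=\frac{|z|^2}2+\frac{\varepsilon}{a_k}\sum_{i=2}^{k+1}u_i\Big(\frac dn\Big)^{k+1-i}|z|^{2i},$$

where the $u_i$ depend only on $k$, and $u_{k+1}=k$. If $\varepsilon/a_k$ is small, then (i) holds and $v\ge|z|^2/4$ on the unit ball. For $|z|\ge1$ the sum is nonnegative by (iii). Thus (ii) holds.

We have $U\ge-(k+1)$ and $E_\phi U^2\le cd^{-k}$. By (A.9), $\lambda=(-1)^k\varepsilon+O(\varepsilon d^{-k/2})$, and the total variation distance is at most $c\varepsilon(m/d^k)^{1/2}$. We may therefore take

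$$\varepsilon=c\min\{1,a_k,(d^k/m)^{1/2}\}.$$

For $k\ge2$ this proves the theorem, since $\min(1,s_k)\le2\min\{1,(d^k/m)^{1/2}\}$. For $k=1$ it remains to obtain the term $d^{3/2}/m$.

*Skew alternatives.* Let $q=\lfloor d/3\rfloor$, and write $x=(x_1,x_2,x_3,x_4)$ with $x_1,x_2,x_3\in R^q$. Take $x_1,x_2,x_4$ independent standard normal, and put

$$x_3=T(x_1,x_2)+\zeta .$$

Here $T$ is a bilinear map. The vector $\zeta$ is independent of $x_1,x_2,x_4$, with density proportional to $\exp(-|\zeta|^2/2-\varepsilon\rho^2/2)$, where now $\rho=|\zeta|^2/q$. The map $x_3\mapsto\zeta$ is a translation, so $\lambda$ does not depend on $T$. By (A.9) with $U=(\rho^2-1)/2$, we have $\lambda=-\varepsilon/2+O(\varepsilon q^{-1/2})$.

Define $\alpha\le2\varepsilon/q$ by $1-\alpha=(1+2\varepsilon/q)^{-1}$. Give $T$ independent $N(0,\alpha/q^2)$ entries. A standard net bound (Tomioka and Suzuki (2014)) shows that, with probability at least $0.99$, $\|T\|$ is at most a constant times $\sqrt q$ times the standard deviation of an entry. On this event $\sqrt n\|T\|\le c(\varepsilon/a_1)^{1/2}$.

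With $z'=z_3-\sqrt n\,T(z_1,z_2)$ and $r^2=|z_1|^2+|z_2|^2+|z'|^2+|z_4|^2$, we have

$$v(z)=r^2/2+\varepsilon n|z'|^4/(2q^2).$$

On the event just described, (i) holds if $\varepsilon/a_1$ is small. Also $|z|\le r+r^2/2$, which gives $v\ge\min(|z|^2,|z|)/5$ and hence (ii). Conditioning $T$ on this event changes the mixture by at most $0.01$ in total variation. So we may calculate with the unconditioned $T$.

The law of $\zeta$ is the tilt of $N(0,(1-\alpha)I)$ by $U=(\rho-1)^2/2$, for which $EU^2\le c/q^2$. By (A.9), replacing it by this normal law in all the draws costs at most $c\varepsilon\sqrt m/q$ in total variation.

After the replacement, condition on the $m$ pairs $(x_1^a,x_2^a)$ and integrate out $T$. The $q$ coordinates of $x_3$, each viewed as a vector indexed by the draws, are independent $N_m(0,\Omega)$ vectors, where

$$\Omega=I+\alpha(H-I)\ge I/2,\qquad H_{ab}=(x_1^a\cdot x_1^b)(x_2^a\cdot x_2^b)/q^2 .$$

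We have $EH_{ab}^2=q^{-2}$ for $a\ne b$, and $E(H_{aa}-1)^2\le c/q$. The Kullback-Leibler divergence from the null is therefore at most

$$qE\|\Omega-I\|_F^2\le c\varepsilon^2(m^2/q^3+m/q^2).$$

Take $\varepsilon=c\min(1,a_1,d^{3/2}/m)$. Since $\min(1,d^{3/2}/m)\le d/\sqrt m$, all these distances are small. □

PROOF FOR COROLLARY 3.1. Part (a) follows from Theorem 3.2 with Chebyshev's inequality, and from Theorem 3.3 with $k=K$.

For the upper bound in (b), use Theorem 3.2 at the minimizing order $k$, or $C_{Lap}$ if that order is zero. For the lower bound, let $k\le K$ be the largest index with $s_k\le a_k$. Then $a_{k+1}\le s_{k+1}$. Apply Theorem 3.3 at $k+1$, and also at $k$ if $k\ge1$. This gives the bound $c\min\{1,\max(s_k,a_{k+1})\}\ge cR$. □

PROOF FOR THEOREM 3.4. For the lower bound, compare $n\ell(\theta)=|\theta|^2/2$ with

$$n\ell(\theta)=|\theta|^2/2+\varepsilon\{(\rho-1)^{K+1}-(-1)^{K+1}\},\qquad\rho=|\theta|^2/d .$$

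The second Hessian at zero is $\{1+O(\varepsilon/d)\}I$. After standardization, the calculation for the radial alternatives shows that this posterior lies in $\mathcal P$. Both posteriors have $\theta^*=0$ and $\ell(0)=0$. By (A.9), their values of $\log C$ differ by at least $\varepsilon/2$, while the total variation distance is at most $c\varepsilon(m/d^{K+1})^{1/2}$. Replacing $\varepsilon$ by $5\varepsilon$ gives the bound.

For the upper bound, let $m\ge c'd^{K+1}/\varepsilon^2$ with $c'$ large. The error of (3.3) is invariant under invertible linear maps of $\theta$, so we work with the standardized variable $x$. For positive definite $\Gamma$, define

$$\Psi(\Gamma)=-\tfrac12\log|2\pi\Gamma|+\sum_{G\in\mathcal G_K,\ \nu_2=0}w_\Gamma(G),$$

where $w_\Gamma$ is the weight with every edge contracted through $\Gamma^{-1}$.

Expand $\Psi(I+\tau_2)$ in powers of $\tau_2$. The determinant produces the cycles of vertices of degree two, and the inverses produce all subdivisions of the other graphs. By (A.5) and (3.1),

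$$\Psi(\kappa_2)=\log p(0)+O(a_{K+1}).$$

The same expansion, carried to first order in coordinates where $\Gamma=I$, shows that

$$E[\log\tilde C\mid\Gamma]=-n\ell(\theta^*)-\Psi(\Gamma)-D\Psi(\Gamma)[\kappa_2-\Gamma].$$

Lemma A.2 gives $E\|\Gamma-\kappa_2\|_F^2\le cd^2/m$. Thus $\|\Gamma-\kappa_2\|_F\le\varepsilon$ with probability at least $0.99$, and we condition on such a $\Gamma$.

We claim that $|D^2\Psi[A,A]|\le c\|A\|_F^2$ at matrices near $I$. This is clear for the determinant. In a graph with $L$ cycles, the product of the vertex norms is $O(n^{1-L})$, and the undifferentiated factors $\Gamma^{-1}$ can be absorbed into the vertices. There are three cases.

1. One edge is differentiated twice. It carries a matrix of nuclear norm $O(\|A\|_F^2)$. Since it is not a bridge, it can be left out of the spanning tree in (A.4), and its nuclear norm replaces one factor $d$.

2. Two edges are differentiated, and deleting both leaves the graph connected. Both can be left out of the tree, and each factor $d$ is replaced by $O(\sqrt d\,\|A\|_F)$.

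3. Two edges are differentiated, and deleting both disconnects the graph. The two components are matrices $T_1,T_2$ with $L-1$ cycles between them. The term is $O(\|A\|_F^2\|T_1\|\|T_2\|)$.

In each case the bound is $c(d/n)^{L-1}\|A\|_F^2$, which proves the claim. The conditional bias is therefore $O(a_{K+1}+\varepsilon^2)$.

Standardizing by $\Gamma$ changes the cumulant norms by bounded factors and gives $\|\tau_2\|\le1$. Hence the bound $\|T_i\|_F^2\le cd$, and with it (A.7), still holds. Omitting the terms in $\nu_2$ from (A.8) gives $e(S)+h\le K+|S|$. The conditional variance is thus at most $cd^{K+1}/m$, and Chebyshev's inequality completes the proof. □
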